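# The Optimal Number of Eigendecompositions for Spectral–Entrywise Methods on Graph Elliptopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivanna et al. [1] learn an orthonormal embedding of a graph, SPORE, by minimizing a convex function over the *elliptope* of the graph. Like many first-order semidefinite solvers, their algorithm alternates eigendecompositions with entrywise operations. We determine how many such rounds are needed, in a model that allows arbitrary matrix products, spectral functions and entrywise functions, but cannot address individual vertices. For graphs on $n$ vertices and relative accuracy $\epsilon$ below an absolute constant, the worst-case number is $\Theta(\min\{\sqrt n/\epsilon,\,n\})$. This holds for projection onto the elliptope, and for Lipschitz convex minimization over it when subgradient calls are free and approximate feasibility is allowed. The upper bound rests on a sharp inequality: every graph elliptope satisfies an error bound with constant $\sqrt n$. The lower bound comes from an explicit family of graphs. For the SPORE objective itself we prove a weaker bound in the same model: $S$ rounds can leave relative error $\Omega(1/S^2)$ on a graph with $O(S)$ vertices.

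## 1 Introduction

Orthonormal representations [2] provide a rich family of kernels for learning on graphs. For a simple graph $G=(V,E)$ on $n$ vertices, their Gram matrices form the elliptope
$$\mathcal K(G)=\mathcal S_n^+\cap P(G),\qquad P(G)=\{K\in\mathcal S_n : K_{pp}=1,\ K_{pq}=0\text{ for distinct non-adjacent }p,q\}.$$
Given labels $y$ on a set $\Lambda\subseteq V$, the SPORE formulation of [1] is
$$\Psi=\min_{K\in\mathcal K(G)}g(K),\qquad g(K)=\max_{\alpha\in[0,C]^\Lambda}\Big(\sum_{p}\alpha_p-\frac12\sum_{p,q}\alpha_p\alpha_qy_py_qK_{pq}\Big)+\beta\lambda_1(K).\tag{1}$$

The main obstacle to solving (1) is the projection onto $\mathcal K(G)$. The infeasible inexact proximal (IIP) method of [1] approximates it by $S$ steps of FISTA, each requiring an eigendecomposition. The resulting dual error is $O(\hat R^2/S^2)$, where $\hat R$ bounds the Lagrange multipliers and is estimated in [1] as $n^{2.5}$.

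This leaves two questions. How large can the multipliers really be? And can a better use of the same operations beat the rate? Black-box lower bounds do not answer the second question, because both constraint sets are explicit and an eigendecomposition reveals much more than a projection does.

**Contributions.**

- We prove that the error bound constant of $\mathcal K(G)$ is at most $\sqrt n$ for every graph, with equality for the complete graph. For points at distance $O(n)$ from $\mathcal K(G)$, this gives $\hat R=O(n^{1.5})$ (Section 2).
- We define *spectral–entrywise methods*. For small relative accuracy $\epsilon$, we show that their worst-case round complexity is $\Theta(\min\{\sqrt n/\epsilon,n\})$, both for projection and for Lipschitz convex minimization with free subgradient calls. In particular, the inner rate of IIP is optimal in this class for $\sqrt n\le S\le n/300$ (Sections 3 and 4).
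- For (1), with the values of $C$ and $\beta$ prescribed in [1], we prove an $\Omega(1/S^2)$ lower bound on the relative error of these methods (Section 5).

**Notations.** $\mathcal S_n$ and $\mathcal S_n^+$ are the symmetric and the positive semidefinite matrices. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\circ$ for the entrywise product. $A$ is the adjacency matrix of $G$ and $J$ is the all-ones matrix. The negative part of $M\in\mathcal S_n$ is $M_-\succeq0$, so $\|M_-\|=\operatorname{dist}(M,\mathcal S_n^+)$. The projection onto $\mathcal K(G)$ is $\Pi$. The projection of $M$ onto $P(G)$ is $I+A\circ M$.

**Related work.** Kundu, Bach and Bhattacharyya [3] observe that IIP uses $O(1/\epsilon^3)$ projections. They reduce this to $O(1/\epsilon^2)$ in general, and to $O(1/\epsilon)$ for saddle-point objectives such as (1). Their bounds depend on a linear regularity constant. The standard estimate by inscribed and circumscribed balls, taken within $P(G)$, bounds it only by $O(n)$. Other methods save gradient or projection calls at the price of subgradient calls [4, 5]. Our algorithms combine such standard ideas, and what is new in them is the sharp dependence on $n$. Oracle lower bounds such as [6] choose the proximal operators adversarially, so they do not apply to a fixed cone.

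The closest work to our lower bound is in graph isomorphism. Our rounds are essentially the *walk refinement* of Lichter, Ponomarenko and Schweitzer [7]. They show that it stabilizes within $2n$ iterations, and that it needs $\Omega(n)$ iterations on Fürer's ladders [8] of Cai–Fürer–Immerman gadgets [9]. We borrow the ladder and their stabilization bound. Their results concern the exact distinction of graphs and give no approximation bounds. We add an embedding of the ladder in an elliptope that converts slow refinement into an error of the optimal order. The Weisfeiler–Leman hierarchy has also been used to study which neural networks can solve semidefinite programs [10].

**Preliminaries.** We use two published results.

*FISTA* [11; 12, Theorem 10.34]. Let $F=\varphi+\psi$, where $\varphi$ is convex with $\rho$-Lipschitz gradient and $\psi$ is closed, proper and convex. Let $x^*$ minimize $F$. After $S$ steps, each using one gradient of $\varphi$ and one proximal map of $\psi$, we have $F(x_S)-F(x^*)\le2\rho\|x_0-x^*\|^2/(S+1)^2$.

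*Chains of algebras* [7, Theorem 5]. A strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members. Algebras closed under conjugate transposition are semisimple.

## 2 Multiplier Bound for Orthonormal Embeddings

We first show that a multiplier of the semidefinite constraint is controlled by its entries on the edges.

**Theorem 1** (Multiplier bound). *Let $K\in\mathcal K(G)$ and $Z\succeq0$ satisfy $\langle Z,K\rangle=0$. Then $\|Z\|\le\sqrt n\,\|A\circ Z\|$.*

*Proof.* Let $k_p$ be column $p$ of $K$. Put $D_p=\|k_p\|^2\ge1$ and $r_p=\sum_{q:\,pq\in E}Z_{pq}^2$. Since $ZK=0$, we have $Z_{pp}=-\sum_{q:\,pq\in E}Z_{pq}K_{pq}$. By Cauchy–Schwarz,
$$Z_{pp}^2\le(D_p-1)r_p.$$

Write $K_{pq}=\langle u_p,u_q\rangle$ and let $e_q$ be the standard basis vectors. Define
$$w_p=\frac{u_p\otimes k_p}{D_p},\qquad c=\sum_qu_q\otimes e_q .$$
Then $\|c\|^2=n$ and $\langle w_p,c\rangle=1$ for all $p$. By Cauchy–Schwarz again, the Gram matrix $Q$ of the $w_p$ satisfies $nQ\succeq J$. It vanishes on distinct non-adjacent pairs. Also $Q_{pp}=1/D_p$, so $|Q_{pq}|\le\frac12(1/D_p+1/D_q)$. As $Z\circ Z\succeq0$,
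$$\|Z\|^2=\langle J,Z\circ Z\rangle\le n\langle Q,Z\circ Z\rangle\le n\sum_p\frac{Z_{pp}^2+r_p}{D_p}\le n\sum_pr_p=n\|A\circ Z\|^2.\qquad\square$$

**Corollary 2.** *Let $v\in\mathcal S_n$ and $d=\|v-\Pi(v)\|$. There is $Z^*\succeq0$ with*
$$\Pi(v)=I+A\circ(v+Z^*),\qquad\langle Z^*,\Pi(v)\rangle=0,\qquad\|Z^*\|\le\sqrt n\,d.\tag{2}$$
*If $v\in P(G)$, then*
$$\operatorname{dist}(v,\mathcal K(G))\le\sqrt n\,\|v_-\|.\tag{3}$$
*For the complete graph on $n\ge2$ vertices, the constant in (3) is attained.*

*Proof.* Since $I$ is strictly feasible, the KKT conditions hold. They are the two identities in (2). They give $A\circ Z^*=A\circ(\Pi(v)-v)$, so Theorem 1 yields the norm bound.

If $v\in P(G)$, then $\Pi(v)-v=A\circ Z^*$. Hence
$$d^2=\langle Z^*,\Pi(v)-v\rangle=-\langle Z^*,v\rangle\le\langle Z^*,v_-\rangle\le\sqrt n\,d\,\|v_-\|.$$
For the complete graph take $v=2J-I$. Then $\Pi(v)=J$, $d=\sqrt{n(n-1)}$ and $\|v_-\|=\sqrt{n-1}$. $\square$

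The matrices $a=-Z^*$ and $b=v-\Pi(v)+Z^*$ are normal at $\Pi(v)$ to $\mathcal S_n^+$ and $P(G)$ respectively, and they sum to $v-\Pi(v)$. They therefore solve the inner problem of IIP [1, Eq. (16)]. Its constant can thus be taken to be $\hat R=\|(a,b)\|\le\sqrt{5n}\,d$.

## 3 Spectral–Entrywise Methods and Their Complexity

Let $\mathcal M$ be a set of real $n\times n$ matrices. We write $\operatorname{alg}(\mathcal M)$ for the matrix algebra it generates. We write $\operatorname{ent}(\mathcal M)$ for the linear space of all matrices
$$\big(\phi(M^1_{pq},\dots,M^r_{pq})\big)_{p,q},\qquad M^1,\dots,M^r\in\mathcal M,$$
where $r$ and $\phi:\mathbb R^r\to\mathbb R$ are arbitrary. Given a graph and an input matrix $v$, set
$$\mathcal E_0=\operatorname{ent}\{I,A,v\},\qquad\mathcal E_{t+1}=\operatorname{ent}(\operatorname{alg}(\mathcal E_t)).$$
An *$S$-round spectral–entrywise method* is any procedure whose output lies in $\mathcal E_S$. It may inspect the whole input and spend unlimited time choosing its operations.

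Every spectral function of a symmetric matrix is a polynomial in that matrix. One round therefore allows any number of cone projections, eigenprojections, inverses, exponentials and products. It covers an iteration of the inner loop of IIP, of Dykstra's algorithm, or of ADMM on the two sets, with any step sizes, momentum or diagonal scaling.

Like the linear span model for gradient methods, this model is a restriction. It excludes random starting matrices, and operations that address individual entries, such as Cholesky factorization or a direct solve of a Newton system in $|E|$ unknowns.

Put
$$\gamma(n,S)=\min\{1,\sqrt n/S\}.$$

**Theorem 3** (Projection).

*(a) For every $G$, $v\in\mathcal S_n$ and $S\ge1$, an $S$-round method returns $K$ with*
$$\|K-\Pi(v)\|\le\frac{2\sqrt n}{S+1}\,\|v-\Pi(v)\|.$$
*Moreover, $\Pi(v)\in\mathcal E_{2n}$.*

*(b) For $1\le S\le n/300$ there are a graph $G$ on $n$ vertices and a symmetric $v\notin\mathcal K(G)$ such that every $K\in\mathcal E_S$ satisfies*
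$$\|K-\Pi(v)\|>\frac{\gamma(n,S)}{400}\,\|v-\Pi(v)\|.$$

For minimization, let $f:\mathcal S_n\to\mathbb R$ be convex and $L$-Lipschitz, with minimum $f^*$ over $\mathcal K(G)$. The input matrix is a point $K_0\in\mathcal K(G)$ within distance $R$ of a minimizer. Subgradient calls are free: each $\mathcal E_t$ is now also closed under a fixed subgradient oracle, interleaved with entrywise operations. Following [3], we call $K\in\mathcal S_n$ an *$\epsilon$-solution* if
$$f(K)\le f^*+\epsilon LR\qquad\text{and}\qquad\operatorname{dist}(K,\mathcal K(G))\le\epsilon R.$$

**Theorem 4** (Minimization).

*(a) For every instance and $S\ge1$, an $S$-round method returns an $\epsilon$-solution with $\epsilon=4\sqrt n/(S+1)$. Moreover, $\mathcal E_{2n}$ contains a minimizer.*

*(b) For $1\le S\le n/300$ there is an instance on $n$ vertices for which $\mathcal E_S$ contains no $\epsilon$-solution with $\epsilon\le\gamma(n,S)/2400$, whichever subgradients the oracle returns.*

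Parts (b) are proved in Section 4. Parts (a) follow from Corollary 2 and the preliminaries (supplementary material, Section A).

**Remarks.** For $n\ge300$ and $\epsilon\le1/2400$, both problems therefore have worst-case round complexity $\Theta(\min\{\sqrt n/\epsilon,n\})$.

The dual error used by IIP is at least $\frac12\|K-\Pi(v)\|^2$, by strong convexity of the proximal objective. For $\sqrt n\le S\le n/300$, Theorem 3(b) makes this error $\Omega(nd^2/S^2)$. With $\hat R$ as in Section 2, this is $\Omega(\hat R^2/S^2)$, which matches the inner rate of IIP.

## 4 Lower Bounds from Ladder Graphs

We construct coordinates $\tau_1,\dots,\tau_m$ on an elliptope such that each round unlocks at most one more of them. A linear functional of small norm then forces all the coordinates to agree.

### 4.1 The ladder

Take variables $x_0,\dots,x_m,y_0,\dots,y_m$ with values in $\{\pm1\}$. The vertices are partitioned into *classes*. Each class holds at most two variables and has one vertex for every assignment to them.

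- For $1\le i\le m$, the class $T_i$ holds $x_{i-1},x_i$, and the class $B_i$ holds $y_{i-1},y_i$.
- For $1\le j<m$, the *connector* $T_j'$ holds $x_j$, and the connector $B_j'$ holds $y_j$.
- Every other vertex is *plain*. It forms a singleton class with no variables.

Write $p(\xi)$ for the value that vertex $p$ gives to the variable $\xi$. For $p$ in $T_i$ or $B_i$, let $\pi(p)$ be the product of its two values.

For a class $\Gamma$, let $e_\Gamma$, $e_{\Gamma,\xi}$ and $e_{\Gamma,\pi}$, where defined, be the vectors supported on $\Gamma$ with entries $1$, $p(\xi)$ and $\pi(p)$ respectively, divided by $\sqrt{|\Gamma|}$. Together they form an orthonormal basis of $\mathbb R^V$. We group them into the subspaces
$$\mathcal C=\operatorname{span}\{e_\Gamma\}_\Gamma,\quad\mathcal R_i=\operatorname{span}\{e_{T_i,\pi},e_{B_i,\pi}\},\quad\mathcal X_j=\operatorname{span}\{e_{\Gamma,x_j}\}_\Gamma,\quad\mathcal Y_j=\operatorname{span}\{e_{\Gamma,y_j}\}_\Gamma.$$
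For $t\ge0$, let $\mathcal F_t$ be the algebra of all block diagonal matrices with the following blocks: $\mathcal C$; each $\mathcal R_i$; $\mathcal X_j\oplus\mathcal Y_j$ for $j\le t$; and $\mathcal X_j$ and $\mathcal Y_j$ separately for $j>t$.

**Lemma 5.** *$\operatorname{ent}(\mathcal F_t)\subseteq\mathcal F_{t+1}$. Hence, without an oracle, if $A$ and all input matrices lie in $\mathcal F_t$, then $\mathcal E_S\subseteq\mathcal F_{t+S+1}$. The same holds if the connectors are omitted.*

*Proof.* Let $\sigma\in\{\pm1\}^{m+1}$ permute each class by multiplying the values of $x_j$ and $y_j$ by $\sigma_j$. This group acts on $\mathcal C$, $\mathcal R_i$ and $\mathcal X_j\oplus\mathcal Y_j$ by the characters $1$, $\sigma_{i-1}\sigma_i$ and $\sigma_j$. These characters are distinct, so the invariant matrices are exactly $\mathcal F_m$. Entrywise operations preserve invariance under permutations. Thus any $M\in\operatorname{ent}(\mathcal F_t)$ lies in $\mathcal F_m$.

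Now let $j>t+1$, let $\Gamma$ hold $x_j$, and let $\Delta$ hold $y_j$. All variables of these two classes have index greater than $t$. So the $\Gamma\times\Delta$ submatrix of a member of $\mathcal F_t$ is a combination of $e_\Gamma e_\Delta^\top$ and, where defined, $e_{\Gamma,\pi}e_{\Delta,\pi}^\top$. Such a submatrix is unchanged when all values of the column vertex are negated, and $M$ inherits this property. The negation reverses the sign of $e_{\Delta,y_j}$, so $e_{\Gamma,x_j}^\top Me_{\Delta,y_j}=0$. The same argument applies to $M^\top$.

The statement about $\mathcal E_S$ follows by induction, since each $\mathcal F_t$ is an algebra. $\square$

Each symmetric member of $\mathcal F_t$ has an eigenbasis whose rank-one projectors lie in $\mathcal F_t$. Our lower bounds therefore also cover methods that use such projectors, provided that bases of repeated eigenspaces are chosen adversarially.

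### 4.2 The graph

Let $k\ge m$ and $n\ge12m+6k$. Choose unit vectors $h_0,h_1,h_2,h_0',h_1',h_2'$ with these inner products:

- $\frac12$ between distinct vectors of the same triple;
- $\langle h_0,h_0'\rangle=\langle h_1,h_1'\rangle=\frac12$;
- $0$ for all other pairs.

They exist because their Gram matrix is $\frac12(J_3\oplus J_3+I+M)$, where $M$ is the adjacency matrix of a matching.

Attach $h_{i\bmod2}$ to $T_i$ and $h_2$ to each $T_j'$. Attach the corresponding primed vectors to $B_i$ and $B_j'$. Attach each of the six vectors to $k$ plain vertices, called *hubs*. Attach fresh orthonormal vectors to the remaining plain vertices.

Define a block diagonal matrix $K_0$, in the basis of Section 4.1, as follows.

- On $\mathcal C$, it is the Gram matrix of the attached vectors.
- On each $\mathcal R_i$, it has diagonal entries $1$ and off-diagonal entries $\frac12$.
- On each $\mathcal X_j$ and each $\mathcal Y_j$, it has diagonal entries $1$ and off-diagonal entries $-\frac12$.

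The last blocks have size 1 or 3, so $K_0\succeq0$. In the vertex basis, the entries of $K_0$ for $p\in\Gamma$ and $q\in\Delta$ satisfy:

(i) If $\Gamma=\Delta$, the submatrix is the identity.

(ii) If $\Gamma\ne\Delta$ share a variable $\xi$, the entry is $(1-p(\xi)q(\xi))/(2\sqrt{|\Gamma||\Delta|})$.

(iii) If $(\Gamma,\Delta)=(T_i,B_i)$, the entry is $(1+\pi(p)\pi(q))/8$.

(iv) For any other pair in which $\Gamma$ holds $x_j$ and $\Delta$ holds $y_j$, the entry is $0$.

Let $G$ join distinct vertices $p,q$ exactly when $(K_0)_{pq}\ne0$. Then $K_0\in\mathcal K(G)$. Define
$$U_i=\frac{(-1)^i}{2}\sum_{j\in\{i-1,i\}}\big(e_{T_i,x_j}e_{B_i,y_j}^\top+e_{B_i,y_j}e_{T_i,x_j}^\top\big),\qquad\tau_i(K)=\langle U_i,K\rangle,\qquad U=\sum_{i=1}^mU_i.$$
The $U_i$ are orthonormal, and they are orthogonal to $K_0$. Also $U_i\in\mathcal F_i$, and $\tau_i$ vanishes on $\mathcal F_t$ whenever $i>t+1$.

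**Lemma 6.** *There is a symmetric matrix $H$, orthogonal to every $U_i$, such that $A,K_0,H\in\mathcal F_1$, $\|H\|^2\le78m/k$, and*
$$\sum_{j=1}^{m-1}|\tau_j(K)-\tau_{j+1}(K)|\le\langle H,K-K_0\rangle\qquad\text{for all }K\in\mathcal K(G).\tag{4}$$
*Moreover, for $0<\delta\le1$,*
$$\operatorname{dist}(K_0+\delta U,\mathcal K(G))\le n\delta^2.\tag{5}$$

*Proof.* For $1\le j<m$, let $z_j=\sum_\Gamma e_{\Gamma,x_j}$ and $s_j=\sum_\Gamma e_\Gamma$, where both sums run over the three classes holding $x_j$. Let $c$ equal $1/k$ on the $3k$ hubs with unprimed vectors, and $0$ elsewhere. Define $z_j'$, $s_j'$ and $c'$ in the same way from $y_j$ and the primed hubs.

By the definition of the block on $\mathcal X_j$, we have $K_0z_j=0$. Both $s_j$ and $c$ correspond to the vector $h_0+h_1+h_2$, so $K_0(s_j-c)=0$. The primed versions hold too.

*Step 1: differences of coordinates.* For $p\in T_i$ and $q\in B_i$,
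$$(U_i)_{pq}=\frac{(-1)^i}{8}\big(p(x_{i-1})q(y_{i-1})+p(x_i)q(y_i)\big).$$
By (iii), the two products agree on edges and cancel on non-edges. Thus $U_i$ is supported on edges, where it equals $(-1)^ip(x_j)q(y_j)/4$ for either $j\in\{i-1,i\}$. Together with (iv), this shows that
$$2z_j^\top Mz_j'=(-1)^j\big(\tau_j(M)-\tau_{j+1}(M)\big)\tag{6}$$
for every symmetric $M$ supported on the diagonal and the edges.

*Step 2: the matrix $H$.* Put
$$Z_0=\sum_{j=1}^{m-1}\Big(z_jz_j^\top+(s_j-c)(s_j-c)^\top+z_j'z_j'^\top+(s_j'-c')(s_j'-c')^\top\Big),\qquad H=A\circ Z_0.$$
The matrices $A$ and $H$ are entrywise functions of $I,K_0,Z_0\in\mathcal F_0$. By Lemma 5 they lie in $\mathcal F_1$.

Let $K\in\mathcal K(G)$. Since $K\succeq0$, (6) gives $|\tau_j(K)-\tau_{j+1}(K)|\le z_j^\top Kz_j+z_j'^\top Kz_j'$. The left side of (4) is therefore at most
$$\langle Z_0,K\rangle=\langle Z_0,K-K_0\rangle=\langle H,K-K_0\rangle.$$
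Here we used $K_0Z_0=0$ and the fact that $K-K_0$ is supported on edges. This proves (4).

*Step 3: the norm of $H$.* If $p\in\Gamma$ and $q\in\Delta$, and both classes hold $x_j$, then
$$(z_jz_j^\top+s_js_j^\top)_{pq}=\frac{1+p(x_j)q(x_j)}{\sqrt{|\Gamma||\Delta|}}.$$
All other entries are zero. By (i) and (ii), this matrix vanishes on every edge. So, with $s=\sum_js_j$, the matrix $H$ is the restriction to the edges of
$$-sc^\top-cs^\top+(m-1)cc^\top$$
plus its primed version. Each nonzero entry involves a hub, so $H\perp U_i$.

The six terms have disjoint supports. Also $\|s\|^2\le5m$ and $\|c\|^2=3/k$. Hence
$$\|H\|^2\le2\Big(\frac{30m}{k}+\frac{9m^2}{k^2}\Big)\le\frac{78m}{k}.$$

*Step 4: near feasibility.* We have $K_0+\delta U\in P(G)$. The matrix $U$ acts only on the blocks $\mathcal X_j\oplus\mathcal Y_j$, and its spectral norm is $\frac12$. On such a block, the nonzero eigenvalues of $K_0$ are at least 1. The kernel of $K_0$ there is trivial or equals $\operatorname{span}\{z_j,z_j'\}$.

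The quadratic form of $U$ vanishes on this kernel. Indeed, $U$ exchanges $\mathcal X_j$ and $\mathcal Y_j$, and $z_j^\top Uz_j'=0$ by (6). Write a unit vector of the block as $a+b$, with $a$ in the range and $b$ in the kernel. Then
$$(a+b)^\top(K_0+\delta U)(a+b)\ge\tfrac12\|a\|^2-\delta\|a\|\ge-\tfrac12\delta^2.$$
It follows that $K'=(K_0+\delta U+\delta^2I)/(1+\delta^2)$ lies in $\mathcal K(G)$. Its distance from $K_0+\delta U$ is $\delta^2\|K'-I\|\le n\delta^2$. $\square$

The hubs are the source of the factor $\sqrt n$. They spread $H$ over many entries, which shrinks its norm without weakening (4).

### 4.3 Applying the construction

Given $1\le S\le n/300$, set
$$\ell=S+2,\qquad m=4\ell,\qquad k=\lfloor n/12\rfloor.$$
Then $m\le12S\le n/25$ and $k\ge n/13$. So the conditions of Section 4.2 hold, and
$$m^2/k\le1872\,S^2/n.\tag{7}$$
Write $\gamma=\gamma(n,S)$, $W=\sum_{i\le2\ell}U_i$ and $K_1=K_0+\delta U$. If all inputs lie in $\operatorname{span}\{K_0,H,W\}\subseteq\mathcal F_{2\ell}$, then Lemma 5 gives $\mathcal E_S\subseteq\mathcal F_{3\ell-1}$. Therefore
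$$\tau_i(K)=0\qquad\text{for all }K\in\mathcal E_S\text{ and }i>3\ell.\tag{8}$$
In both proofs below, $\delta\to0$ with $n$ and $S$ fixed.

*Proof of Theorem 3(b).* Let
$$N=2W-U-2\ell H,\qquad v=K_1+\delta N=K_0+2\delta(W-\ell H).$$
Then (8) applies. By Lemma 6 and (7),
$$\|N\|^2=m+\tfrac14m^2\|H\|^2\le m\,(1+36504\,S^2/n),$$
so $\|N\|\le192\sqrt m/\gamma$.

We have $\langle N,U\rangle=0$. Hence, for $K\in\mathcal K(G)$, inequality (4) gives
$$\langle N,K-K_1\rangle=\sum_{i=1}^{2\ell}\big(\tau_i(K)-\tau_{i+2\ell}(K)\big)-2\ell\langle H,K-K_0\rangle\le0.$$
Apply this to $K=\Pi(v)$ and expand $d^2=\|v-\Pi(v)\|^2$. We obtain
$$d^2\ge\delta^2\|N\|^2+\|\Pi(v)-K_1\|^2.$$
On the other hand, $d\le\delta\|N\|+n\delta^2$ by (5). Thus $d=\delta\|N\|+o(\delta)$, $d>0$, and $\|\Pi(v)-K_1\|=o(\delta)$.

Every $\tau_i(K_1)$ equals $\delta$. By (8), each $K\in\mathcal E_S$ is therefore at distance at least $\delta\sqrt\ell=\delta\sqrt m/2$ from $K_1$. Uniformly in such $K$,
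$$\frac{\|K-\Pi(v)\|}{d}\ge\frac{\sqrt m}{2\|N\|}-o(1)\ge\frac{\gamma}{384}-o(1).$$
Taking $\delta$ small proves the claim. $\square$

*Proof of Theorem 4(b).* Let $a(K)$ be the average of $\tau_i(K)$ over $i\le2\ell$, and let $b(K)$ be the average over $i>3\ell$. Start from $K_0$ and take
$$f(K)=\langle H,K-K_0\rangle+\big(\delta-a(K)\big)_++\Big(\frac{\|K-K_0\|}{\sqrt m}-\delta\Big)_+ .$$
This function is convex. Both $f$ and $b$ are $L$-Lipschitz with $L=(9m/\sqrt k+3)/\sqrt m$.

Every subgradient of $f$ at $K$ lies in $\operatorname{span}\{H,W,K-K_0\}$. If we give the method $H$ and $W$ as additional inputs, the oracle supplies nothing new. So (8) holds.

On $\mathcal K(G)$, inequality (4) shows that the first term of $f$ is at least $|a(K)-b(K)|$. Consequently, all three terms are nonnegative there, and
$$f(K)\ge\delta-b(K)\qquad\text{for }K\in\mathcal K(G).$$
Since $f(K_1)=0$, (5) gives $f^*\le Ln\delta^2$. For small $\delta$ this is at most $\delta$. The third term then places every minimizer within $R=2\delta\sqrt m$ of $K_0$.

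Suppose that $K\in\mathcal E_S$ is an $\epsilon$-solution. Since $b(K)=0$, we have $b(\Pi(K))\le\epsilon LR$. Hence
$$\delta-\epsilon LR\le f(\Pi(K))\le f(K)+\epsilon LR\le Ln\delta^2+2\epsilon LR.$$
By (7), $3LR=\delta(54m/\sqrt k+18)\le2355\,\delta/\gamma$. It follows that $\epsilon\ge(1-Ln\delta)\gamma/2355$, which exceeds $\gamma/2400$ for small $\delta$. $\square$

## 5 A Lower Bound for the SPORE Objective

The objective in Theorem 4(b) was designed to be hard. We now treat (1) itself.

The input matrices are $I$, $A$ and the diagonal matrix $Y$ of labels, which is zero on unlabelled vertices. SVM calls are free. At a positive semidefinite $K$, such a call returns $Y\alpha\alpha^\top Y$, where $\alpha$ is the least-norm maximizer in (1). Eigenprojectors for the term $\lambda_1(K)$ are computed within the rounds. We use the parameters of [1, Theorem 4],
$$C^2=\frac{\vartheta(G)}{|\Lambda|\sqrt{\vartheta(\bar G)}},\qquad\beta=\frac{\vartheta(G)}{\vartheta(\bar G)},$$
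where $\vartheta$ is the Lovász function.

**Theorem 7.** *For every $S\ge1$ there is a graph on $16(S+3)$ vertices, half of them labelled, such that with these parameters every $K\in\mathcal E_S\cap\mathcal K(G)$ satisfies*
$$g(K)\ge\Big(1+\frac1{24(S+3)^2}\Big)\Psi.$$

*Proof.* Let $m=S+3$. Take the ladder without connectors, and add $8m$ unlabelled plain vertices. Label the classes $T_i$ with $+1$ and the classes $B_i$ with $-1$. Two distinct vertices $p,q$ are adjacent except in the following cases:

- they give different values to a common variable;
- $p\in T_i$, $q\in B_i$ and $\pi(p)\ne\pi(q)$;
- $p\in T_1$, $q\in B_1$ and $p(x_0)\ne q(y_0)$.

*Reachable matrices.* The matrix $A$ is invariant under the group in Lemma 5. Each $T_i\times B_{i'}$ submatrix other than $T_1\times B_1$ is unchanged when the values of the column vertex are negated. As in that lemma, it follows that $A\in\mathcal F_1$. Also $Y\in\mathcal F_0$.

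At an invariant $K$, the least-norm $\alpha$ is invariant, and hence constant on classes. Every SVM answer is then supported on the block $\mathcal C$, and we may add all such matrices to the inputs. Lemma 5 gives $\mathcal E_S\subseteq\mathcal F_{m-1}$.

Conjugating by the diagonal sign matrix that is $-1$ exactly on the classes $B_i$ preserves $\mathcal K(G)$, $\lambda_1$ and $\mathcal F_{m-1}$. So we may now assume that all labels are $+1$.

*The optimal value.* Take orthonormal vectors $c,a_0,\dots,a_m,b_1,\dots,b_m$. Represent $p\in T_i$ by
$$\tfrac12\big(c+p(x_{i-1})a_{i-1}+p(x_i)a_i+\pi(p)b_i\big),$$
and represent $B_i$ by the same formula with $y$ in place of $x$. Non-adjacent vertices receive orthogonal unit vectors.

Representing the plain vertices by $c$ shows that $\vartheta(G)\le4$. Equality holds because $T_1$ is an independent set. The plain vertices form a clique, so $8m\le\vartheta(\bar G)\le16m$. As $m\ge4$, we get $\beta\le1/(2m)\le C$.

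Now represent the plain vertices by fresh orthonormal vectors instead. The resulting kernel has $\lambda_1=2m$. Every labelled vector has inner product $\frac12$ with $c$, so the SVM term is at most $\max_s(s-s^2/8)=2$. Hence
$$\Psi\le2+2m\beta\le3.$$

*The gap.* Let $K\in\mathcal F_{m-1}\cap\mathcal K(G)$ and write $K=X^\top X$. For the $2m$ ladder classes, put $c_\Gamma=Xe_\Gamma$ and $a_{\Gamma,\xi}=Xe_{\Gamma,\xi}$. These are unit vectors, because each class is an independent set. Let $\bar c$ be the average of the $c_\Gamma$, and let
$$\eta=1-\|\bar c\|^2=\frac1{2m}\sum_\Gamma\|c_\Gamma-\bar c\|^2.$$
The labelled columns of $X$ sum to $4m\bar c$. Take $\alpha_p=1/(2m)$ in (1), and bound $\lambda_1$ by the Rayleigh quotient of the indicator of $\Lambda$. This gives
$$g(K)\ge2+2\eta+2m\beta(1-\eta)\ge\Psi+\eta.$$

On the edges between $T_i$ and $B_i$, we have $p(x_{i-1})q(y_{i-1})=p(x_i)q(y_i)$. So $\|a_{T_i,x_j}-a_{B_i,y_j}\|$ takes the same value $d_i$ for $j=i-1$ and for $j=i$.

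On the edges between $T_i$ and $T_{i+1}$, we have $p(x_i)q(x_i)=1$. So $\|a_{T_i,x_i}-a_{T_{i+1},x_i}\|=\|c_{T_i}-c_{T_{i+1}}\|$, and the same holds for $B_i,B_{i+1}$. Likewise $d_1=\|c_{T_1}-c_{B_1}\|$.

Finally, $d_m=\sqrt2$ because $K\in\mathcal F_{m-1}$. The triangle inequality now yields
$$\sqrt2\le\|c_{T_1}-c_{B_1}\|+\sum_{i<m}\big(\|c_{T_i}-c_{T_{i+1}}\|+\|c_{B_i}-c_{B_{i+1}}\|\big)\le2\sum_\Gamma\|c_\Gamma-\bar c\|\le4m\sqrt\eta.$$
Thus $\eta\ge1/(8m^2)\ge\Psi/(24m^2)$. $\square$

## 6 Conclusion

Spectral–entrywise methods need $\Theta(\min\{\sqrt n/\epsilon,n\})$ rounds in the worst case to project onto a graph elliptope with small relative error $\epsilon$. The same count holds for Lipschitz convex minimization with free subgradient calls. For IIP, the multiplier estimate can be lowered by a factor of $n$. After that, its inner rate cannot be improved within the model for $\sqrt n\le S\le n/300$.

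We have not determined the exact complexity of the SPORE objective. Theorem 7 gives $\Omega(\epsilon^{-1/2})$ rounds, while the method of [3] uses $O(1/\epsilon)$ iterations with instance-dependent constants.

## Supplementary Material

## A Proofs of the Upper Bounds

### A.1 The rate in Theorem 3(a)

As in [1], we apply FISTA to a dual problem. Let $v'=I+A\circ v$. Starting from $0$, minimize
$$\varphi(Z)=\tfrac12\|A\circ Z\|^2+\langle v',Z\rangle\qquad\text{over }Z\succeq0.$$
The gradient $v'+A\circ Z$ is entrywise and 1-Lipschitz. Each step makes one cone projection, so it takes one round.

The matrix $Z^*$ of (2) satisfies $\nabla\varphi(Z^*)=\Pi(v)$. For every $Z\succeq0$,
$$\varphi(Z)-\varphi(Z^*)=\langle\Pi(v),Z\rangle+\tfrac12\|A\circ(Z-Z^*)\|^2\ge\tfrac12\|v'+A\circ Z-\Pi(v)\|^2.$$
In particular, $Z^*$ is a minimizer. The output $K=v'+A\circ Z_S$ therefore satisfies
$$\|K-\Pi(v)\|\le\frac{2\|Z^*\|}{S+1}\le\frac{2\sqrt n}{S+1}\|v-\Pi(v)\|.\qquad\square$$

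### A.2 The rate in Theorem 4(a)

Let $\mathcal D=\{K\in P(G):\|K-K_0\|\le R\}$ and $\rho=\sqrt n\,L(S+1)/R$. Run FISTA from $K_0$, with $\varphi(K)=\frac\rho2\|K_-\|^2$ and with $\psi$ equal to $f$ on $\mathcal D$ and $+\infty$ elsewhere. The gradient $-\rho K_-$ is $\rho$-Lipschitz and costs one round.

The proximal map of $\psi$ costs no rounds. Projection onto $\mathcal D$ consists of the entrywise projection onto $P(G)$ followed by a contraction towards $K_0$. Projected subgradient iterates for the proximal problem therefore stay in the current space $\mathcal E_t$. Since this space is closed, so does their limit.

The set $\mathcal D$ contains a minimizer of $f$ over $\mathcal K(G)$, and $\varphi$ vanishes there. Put $\mu=\sqrt n\,LR/(S+1)$. The FISTA bound for the output $K$ gives
$$f(K)+\frac\rho2\|K_-\|^2\le f^*+2\mu.$$
In particular $f(K)\le f^*+2\mu$.

Write $\|K_-\|=\xi R/(S+1)$. By (3), $f(K)\ge f^*-\xi\mu$. Hence $\xi^2/2-\xi\le2$, so $\xi<4$. Applying (3) once more gives $\operatorname{dist}(K,\mathcal K(G))\le4\sqrt n\,R/(S+1)$. $\square$

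### A.3 Exact solutions in $2n$ rounds

This is the stabilization argument of [7]. Every $\mathcal E_t$ is closed under transposition, so the complexification of $\operatorname{alg}(\mathcal E_t)$ is semisimple. By the chain bound, $\operatorname{alg}(\mathcal E_t)=\operatorname{alg}(\mathcal E_{t+1})$ for some $t<2n$. Then $\mathcal E_{t+1}$ is itself an algebra, and the sequence is constant from that point on.

The outputs of Sections A.1 and A.2 therefore lie in the closed space $\mathcal E_{2n}$ for every $S$. As $S\to\infty$, the former converge to $\Pi(v)$. The latter are bounded, and each of their limit points minimizes $f$ over $\mathcal K(G)$. $\square$
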